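# DOMAINS OF NEGATIVITY WITH LARGE AUTOMORPHISM GROUPS ON A REAL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**We determine the invertible symmetric forms on a real Hilbert space for which every cobounded domain of negativity of class $C^{1,1}$ is a light cone. They are the forms with at least one finite index of inertia. When both indices are infinite there is a counterexample with a dense orbit, and when both are at least the continuum there is a homogeneous one. As an application, a nonseparable complex Hilbert space contains bounded homogeneous domains, arbitrarily close to its unit ball, that are not biholomorphic to Siegel domains.**

**1. Introduction.** Koecher [9] introduced domains of positivity in $\mathbb R^n$. Ferland [6] carried the notion, with the opposite sign, to normed spaces. He showed that a form with one negative square determines a pair of domains of negativity, the two halves of its light cone, and that their closures are the maximal domains of quasi-convexity of the form. The converse in [6, (13)] uses the fact that the pair exhausts the set where the form is negative. The axioms do not force this, and forms of other signatures also have domains of negativity. We ask when such a domain, if it is smooth and has many symmetries, must still be a light cone.

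In finite dimension, results of this kind come from Vinberg's theory of homogeneous cones [16], or from Benzécri's method of rescaling at a point of second-order differentiability [4]; see also [14]. Neither method is available in Hilbert space. A transitive group can have a trivial Lie algebra modulo scalars, and a $C^{1,1}$ boundary can be nowhere twice differentiable.

We show that the signature decides the question. If one index of the form is finite, every cobounded domain of negativity of class $C^{1,1}$ is a light cone. If both are infinite, this is false.

The closest earlier work in infinite dimension is Chu's Koecher–Vinberg theorem [5], which concerns definite forms and transitive groups. Its proof passes from transitivity of the group to transitivity of its Lie algebra. Proposition (16) shows that this implication fails for general homogeneous cones in Hilbert space, and we do not use it. Our example belongs to an indefinite form, so it does not contradict Chu's statement. Lemmens, Roelands and Wortel [10], and Roelands and Tiersma [12], characterize Jordan cones by a different hypothesis, the existence of a gauge-reversing map.

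Definitions are collected in §2, and §3 reduces the problem to cones over epigraphs. Rigidity is proved in §4, and the counterexamples are constructed in §5. We apply the results to generalized convexity in §6. In §7 we show that the Siegel realization theorem of Vinberg, Gindikin and Pyatetskii-Shapiro [17] fails in nonseparable Hilbert space.

*Note.* Some regularity is needed for rigidity, as the orthant shows. For cobounded cones of lower regularity in finite dimension, see [3]. We do not know whether the examples with transitive groups can be made separable.

**2. Definitions.** Let $X$ be a real Hilbert space of dimension at least three. A *form* is a function $L(v,w)=\langle\Lambda v,w\rangle$ with $\Lambda$ bounded, symmetric and invertible. Its positive and negative *indices* are the Hilbert dimensions of the positive and negative spectral subspaces of $\Lambda$. Forms with the same indices are linearly equivalent. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

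As in [6], a set $Y\subset X$ is a *domain of negativity* determined by $L$ if

(i) $Y$ is open and nonempty,

(ii) $L(v,w)<0$ whenever $v,w\in Y$,

(iii) each $v\notin Y$ satisfies $L(v,w)\ge0$ for some nonzero $w\in\bar Y$.

A *cone* will mean a nonempty open convex cone. Its dual is $Y^*=\{\nu\mid\langle\nu,v\rangle\ge0\text{ for all }v\in Y\}$, and $\operatorname{Aut}Y$ is the group of bounded invertible operators carrying $Y$ onto itself. We write $v\le w$ if $w-v\in\bar Y$, and $[v,w]$ for the order interval. A *supporting pair* consists of nonzero $\omega\in\bar Y$ and $\nu\in Y^*$ with $\langle\nu,\omega\rangle=0$. We then call $\nu$ a *normal* at $\omega$. The cone $Y$ is

- *homogeneous* if $\operatorname{Aut}Y$ is transitive on $Y$;
- *cobounded* if, for some $e\in Y$ and $\rho\ge1$, every orbit in $Y$ meets $[\rho^{-1}e,\rho e]$;
- *of class $C^{1,1}$* if each nonzero boundary point has a unique unit normal, and this normal is a locally Lipschitz function of the point;
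- a *light cone* if it is linearly isomorphic to $\{(s,x)\in\mathbb R\times H\mid s>|x|\}$ for a Hilbert space $H$.

Coboundedness does not depend on the choice of $e$. A cone with a dense orbit is cobounded, because $v/2\le ge\le2v$ implies $g^{-1}v\in[e/2,2e]$.

For a differentiable function $f$ on a Hilbert space $H$, put
$$D_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
We call $f$ *pinched* if $f(0)=0$, $\nabla f(0)=0$, and, for some $0<m\le M$,
$$\tfrac m2|x-y|^2\le D_f(x,y)\le\tfrac M2|x-y|^2\qquad(x,y\in H).\tag{1}$$
Then $\nabla f$ is $M$-Lipschitz. With $f$ we associate the cone
$$Y(f)=\{(s,x,t)\in\mathbb R\times H\times\mathbb R\mid s>0,\ t>sf(x/s)\}\tag{2}$$
and the point $e=(1,0,1)$. Up to positive factors, the supporting pairs of $Y(f)$ are
$$\omega_x=(1,x,f(x)),\quad \nu_x=(D_f(x,0),-\nabla f(x),1)\qquad(x\in H),$$
and $\omega_\infty=(0,0,1)$, $\nu_\infty=(1,0,0)$. They satisfy
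$$\langle\nu_x,\omega_y\rangle=D_f(x,y),\qquad\langle\nu_x,\omega_\infty\rangle=\langle\nu_\infty,\omega_x\rangle=1.\tag{3}$$

For $a\in H$ and $r>0$, the *rescaling* $f_{a,r}(x)=r^{-2}D_f(a,a+rx)$ is pinched with the same constants. The operator
$$\alpha_{a,r}(s,x,t)=\bigl(s,\ sa+rx,\ r^2t+sf(a)+r\langle\nabla f(a),x\rangle\bigr)\tag{4}$$
maps $Y(f_{a,r})$ onto $Y(f)$ and sends $e$ to $(1,a,f(a)+r^2)$. Note that $\alpha_{a,r}-rI$ has rank at most three.

A family of cones $Y_i$ with points $e_i\in Y_i$ is *uniform* if all the intervals $[-e_i,e_i]$ lie between two fixed balls about the origin. The cones (2) with given $m,M$ form such a family. Comparing order intervals gives the following.

(5) *If $\beta$ is a linear isomorphism between two members of a uniform family and $\beta e_i\in[\rho^{-1}e_j,\rho e_j]$, then $\|\beta\|$ and $\|\beta^{-1}\|$ are bounded in terms of $\rho$ and the family.*

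We use ultraproducts of Hilbert spaces [8]. The ultraproduct of a uniform family is the interior of the set of classes of bounded families $v_i\in\bar Y_i$. Ultrapowers are denoted $Y^{\mathcal U}$. If the $f_i$ satisfy (1) with common constants, so does $F((x_i))=\lim_{\mathcal U}f_i(x_i)$. Its gradient is $(\nabla f_i(x_i))$, and $Y(F)$ is the ultraproduct of the $Y(f_i)$.

**3. Domains of negativity.** We begin with existence.

(6) **PROPOSITION.** *A set $Y$ is a domain of negativity determined by $L$ if and only if it is a cone and $-\Lambda\bar Y=Y^*$. Every form with nonzero negative index determines a domain of negativity that is a light cone.*

*Proof.* Suppose (i)–(iii) hold, and let $K=\{v\mid L(v,w)\le0\text{ for all }w\in Y\}$. Then $Y\subset\operatorname{int}K$. If $v\in\operatorname{int}K$, then $L(v,w)<0$ for all nonzero $w\in\bar Y$, so $v\in Y$. Hence $Y$ is a cone and $\bar Y=K=-\Lambda^{-1}Y^*$. In the converse direction, (ii) holds because nonzero elements of $Y^*$ are positive on $Y$, and (iii) follows by separation.

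For the last assertion, use the inner product $\langle|\Lambda|v,w\rangle$. The new operator $-\Lambda$ is an orthogonal involution fixing a unit vector. It preserves the self-dual circular cone about that vector. ∎

(7) **PROPOSITION.** *If $f$ is pinched, $Y(f)$ is of class $C^{1,1}$.*

*Proof.* Only the ray of $\omega_\infty$ needs attention. For $|x|\ge1$ put
$$p=x/|x|^2,\qquad\hat\omega=\omega_x/f(x),\qquad\hat\nu=\nu_x/D_f(x,0).$$
As functions of $x$, both $\hat\omega$ and $\hat\nu$ have local Lipschitz constants $O(|x|^{-2})$. They are therefore Lipschitz functions of $p$, with values $\omega_\infty,\nu_\infty$ at $p=0$. Since $|p-p'|=|x-x'|/(|x||x'|)$, formulas (1) and (3) give
$$c|p-p'|^2\le\langle\hat\nu,\hat\omega'\rangle+\langle\hat\nu',\hat\omega\rangle=-\langle\hat\nu-\hat\nu',\hat\omega-\hat\omega'\rangle\le C|p-p'|\,|\hat\omega-\hat\omega'|$$
with $c>0$. Thus $p$, and hence $\hat\nu$, is a Lipschitz function of $\hat\omega$. ∎

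We recognize light cones by the triple ratio of projective geometry (see [7]). Let $\tau(Y)$ be the least $C\in[1,\infty]$ such that any three supporting pairs satisfy
$$\langle\nu_1,\omega_2\rangle\langle\nu_2,\omega_3\rangle\langle\nu_3,\omega_1\rangle\le C\,\langle\nu_2,\omega_1\rangle\langle\nu_3,\omega_2\rangle\langle\nu_1,\omega_3\rangle .$$
This number is invariant under linear isomorphisms. Supporting pairs persist in an ultrapower, so $\tau(Y)\le\tau(Y^{\mathcal U})$.

(8) **PROPOSITION.** *Let $f$ be pinched and $\sigma=\sup_{x\ne y}D_f(x,y)/D_f(y,x)$. Then $\sigma\le\tau(Y(f))\le\sigma^3$. Moreover, the following are equivalent: $\tau(Y(f))=1$; $f$ is a quadratic form; $Y(f)$ is a light cone.*

*Proof.* The inequalities follow from (3), the first on taking the third pair at infinity. If $\tau=1$, then $D_f$ is symmetric, that is,
$$2f(y)-2f(x)=\langle\nabla f(x)+\nabla f(y),y-x\rangle .$$
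Taking $x=0$ gives $2f(y)=\langle\nabla f(y),y\rangle$. Substituting this back gives $\langle\nabla f(x),y\rangle=\langle\nabla f(y),x\rangle$. So $\nabla f$ is linear and $f$ is quadratic. A quadratic $f$ clearly gives a light cone. Finally, the normals of a light cone are supplied by a symmetric form, whence $\tau=1$. ∎

The next result adapts Benzécri's rescaling. No condition on the indices is needed.

(9) **PROPOSITION.** *Let $Y$ be a cobounded domain of negativity of class $C^{1,1}$, and $\mathcal U$ a free ultrafilter on $\mathbb N$. Then $Y^{\mathcal U}$ is a cobounded domain of negativity determined by the ultrapower of $L$, and it is linearly isomorphic to $Y(f)$ for some pinched $f$.*

*Proof.* Fix $e_0\in Y$. The functional $s=-L(e_0,\cdot)$ is positive on $\bar Y\setminus\{0\}$. Choose a boundary point with $s=1$ and a supporting functional $t$ there. With $H=\ker s\cap\ker t$, we obtain linear coordinates $(s,x,t)$ in which the point is $(1,0,0)$. Near it, the section $s=1$ of $Y$ is the strict epigraph of a convex function $f_0$. We have $f_0(0)=0$ and $\nabla f_0(0)=0$, and $\nabla f_0$ is $M$-Lipschitz for some $M$.

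We claim that $f_0$ satisfies (1) near the origin. By (6), if $(\omega,\nu)$ is a supporting pair, so is $(-\Lambda^{-1}\nu,-\Lambda\omega)$. Applying the $C^{1,1}$ hypothesis to the second pair shows that $\omega_x$ is a Lipschitz function of $\nu_x$ for small $x$.

Put $\xi=\nabla f_0(y)-\nabla f_0(x)$. By convexity, the first coordinate of $\nu_y-\nu_x$ lies between $\langle\xi,x\rangle$ and $\langle\xi,y\rangle$. Hence $|x-y|\le C|\xi|$ for small $x,y$. The claim now follows from
$$0\le D_{f_0}(x,\,y-\xi/M)\le D_{f_0}(x,y)-|\xi|^2/(2M).$$

Say (1) holds on the ball $|x|\le\delta$. The section lies above its tangent hyperplanes, so all its points satisfy $t\ge\frac m2|x|\min(|x|,\delta)$. Let
$$Y_n=\{(s,x,t)\mid(s,x/n,t/n^2)\in Y\}.$$
On $Y_n$ we have $s>0$ and $t\ge\frac m2|x|\min(|x|/s,n\delta)$. On any given bounded set, the section $s=1$ of $Y_n$ is eventually the strict epigraph of $n^2f_0(x/n)$. Therefore the $(Y_n,e)$ form a uniform family for large $n$. Their ultraproduct is $Y(f)$, where $f((x_n))=\lim_{\mathcal U}n^2f_0(x_n/n)$ is pinched. In particular, the order intervals of $Y$ are bounded.

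Coboundedness gives isomorphisms $Y_n\to Y$ that send $e$ into a fixed interval $[\rho^{-1}e_0,\rho e_0]$. By (5), they induce an isomorphism $Y(f)\to Y^{\mathcal U}$.

A point of $Y^{\mathcal U}$ has representatives in some $[\eta e_0,\eta^{-1}e_0]$ with $\eta>0$. By (5), the automorphisms moving them into $[\rho^{-1}e_0,\rho e_0]$ induce an automorphism of $Y^{\mathcal U}$. So $Y^{\mathcal U}$ is cobounded. Finally, the orthogonal decomposition of a vector along a closed cone and its polar shows that duality commutes with ultrapowers. Now apply (6). ∎

If $f_0$ is twice Fréchet differentiable at the origin, then $f$ is quadratic and $Y$ is a light cone. The difficulty is that there may be no such boundary point.

**4. Forms with a finite index.** Until Theorem (13), suppose that $f$ is pinched and that $Y=Y(f)$ is a cobounded domain of negativity for a form $L$ with a finite index.

We may choose the inner product on $H$ so that, for the product inner product on $\mathbb R\times H\times\mathbb R$, one of $\Lambda-I$ and $\Lambda+I$ has finite rank $k$. Indeed, this holds for the inner product $\langle|\Lambda|v,w\rangle$. Restricting that inner product to $H$ and passing to the product changes it by a form of finite rank.

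We first show that automorphisms are conformal up to a Hilbert–Schmidt error.

(10) **PROPOSITION.** *Let $\dim H=\infty$, $g\in\operatorname{Aut}Y$, and $\Psi=g\alpha_{a,r}$. If $\|\Psi\|\le b$, then*
$$\|\Psi^*\Psi-cI\|_2\le C$$
*for some scalar $c$, where $C$ depends only on $m,M,k,b$.*

*Proof.* Let $h\in\operatorname{Aut}Y$. Then $he=\theta\alpha e$ for some $\theta>0$ and some $\alpha$ of the form (4). The operator $\beta=\theta^{-1}\alpha^{-1}h$ fixes $e$ and maps $Y(f)$ onto the cone of a rescaling of $f$. By (5), $\|\beta^{\pm1}\|\le C_0=C_0(m,M)$. Thus every automorphism differs by rank at most three from a positive multiple of such a $\beta$.

By (6), $h=\Lambda^{-1}g^*\Lambda g$ is an automorphism. It differs from the positive operator $S=g^*g$ by rank at most $2k$, so $h^n-S^n$ has rank at most $2kn$. Apply the preceding paragraph to $h^n$. We obtain $c_n>0$ and a subspace of codimension at most $2kn+3$ on which
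$$C_0^{-1}c_n|v|\le|S^nv|\le C_0c_n|v|.$$
Hence the spectral subspace of $S$ for the complement of the interval
$$\bigl[(c_n/C_0)^{1/n},\ (C_0c_n)^{1/n}\bigr]$$
has dimension at most $4kn+6$.

Let $c'>0$ belong to the essential spectrum of $S$. It lies in all these intervals. Since $C_0^{2/n}-1\le C_0^2/n$, the spectral subspace on which $|S/c'-I|>C_0^2/n$ has dimension at most $4kn+6$. Splitting off this subspace for $n=1$, we get
$$S=c'(I+A)+N,\qquad\operatorname{rank}N\le4k+6.$$
The $j$th singular value of $A$ is $O(1/j)$, so $\|A\|_2\le C(m,M,k)$.

It follows that $\Psi^*\Psi=c(I+A)+N'$, with $c=r^2c'$ and $\operatorname{rank}N'\le4k+12$. As $c$ belongs to the essential spectrum of $\Psi^*\Psi$, we have $c\le b^2$. This bounds $\|N'\|$, and therefore $\|N'\|_2$. ∎

A *limit* of $f$ is an ultraproduct $F=\lim_{\mathcal U}f_{a_i,r_i}$ of rescalings, over any ultrafilter. It is defined on $H_F=H^{\mathcal U}$. A limit of a limit is again a limit of $f$. Indeed, $(f_{a,r})_{a',r'}=f_{a+ra',rr'}$, and an iterated ultraproduct is an ultraproduct over the product ultrafilter.

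By coboundedness, choose $g_i\in\operatorname{Aut}Y$ with $g_i\alpha_{a_i,r_i}e\in[\rho^{-1}e,\rho e]$. By (5), the operators $g_i\alpha_{a_i,r_i}$ induce an isomorphism
$$\Psi_F:Y(F)\to Y^{\mathcal U},\qquad\|\Psi_F^{\pm1}\|\le b,$$
where $b$ is independent of $F$. In particular, $\tau(Y)\le\tau(Y(F))$.

Call $v\in H_F$ a *quadratic direction* of $F$ if there is a vector $Wv$ such that
$$\langle\nabla F(x),v\rangle=\langle Wv,x\rangle\quad\text{for all }x\in H_F.$$
These directions form a subspace, on which $W$ is linear and $\|W\|\le M$. In every further limit of $F$, such a $v$ remains a quadratic direction, with the same $Wv$.

(11) **PROPOSITION.** *Let $\dim H=\infty$. There is a constant $C_1$ with the following property. For every limit $F$ and every finite-dimensional space $E$ of quadratic directions of $F$, some $\mu\in[m,M]$ satisfies $\|(W-\mu I)|_E\|_2\le C_1$.*

*Proof.* The constants below are independent of $F$ and $E$. The form $q(v,w)=\langle Wv,w\rangle$ on $E$ is the Hessian of $F|_E$. It is symmetric, and $m|v|^2\le q(v,v)\le M|v|^2$.

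Put $E'=(WE)^\perp$. Then $H_F=E\oplus E'$, and the projection onto $E$ has norm at most $M/m$. Integration along $v$ gives
$$F(v+x)=\tfrac12q(v,v)+F(x)\qquad(v\in E,\ x\in E').$$
Let $u$ belong to the orthogonal group of $(E,q)$, extended by the identity on $E'$ and on the coordinates $s,t$. Then $u\in\operatorname{Aut}Y(F)$ and $\|u\|\le C$.

Write $\Psi=\Psi_F$. A Hilbert–Schmidt bound is a statement about finite orthonormal sets, so it passes to ultraproducts. Hence (10) gives $\|\Psi^*\Psi-cI\|_2\le C$, and necessarily $c\ge b^{-2}$.

Proposition (10) also applies to $Y^{\mathcal U}$, with the same $m,M,k$. Apply it there to $g=\Psi u\Psi^{-1}$ and $\alpha_{0,1}=I$. Since $g-I$ has finite rank, the scalar must be $1$, so $\|g^*g-I\|_2\le C$. From
$$\Psi^*(g^*g-I)\Psi=u^*\Psi^*\Psi u-\Psi^*\Psi$$
we now obtain $\|u^*u-I\|_2\le C$.

Let $T$ be the average of $u^*u$ over the orthogonal group of $(E,q)$. Then $\|T-I\|_2\le C$. By invariance, the form $\langle T\cdot,\cdot\rangle$ vanishes on $E\times E'$ and equals $\kappa q$ on $E\times E$, where $1/M\le\kappa\le1/m$. Thus $T=\kappa W$ on $E$. Take $\mu=1/\kappa$. ∎

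We produce quadratic directions by the familiar device of rescaling a Lipschitz function where its slope is almost maximal; compare [2].

(12) **PROPOSITION.** *Let $F$ be a limit, $v\in H_F$, and $\mu\in\mathbb R$. Suppose that $w(x)=\langle\nabla F(x)-\mu x,v\rangle$ has least Lipschitz constant $\ell>0$. Then, in some further limit, $v$ is a quadratic direction and $|Wv-\mu v|=\ell$.*

*Proof.* For each $j\in\mathbb N$ choose $a_j$, $r_j>0$, and a unit vector $d_j$ such that
$$w(a_j+jr_jd_j)-w(a_j-jr_jd_j)\ge2jr_j(\ell-j^{-2}).$$
Put
$$w_j(x)=r_j^{-1}\bigl(w(a_j+r_jx)-w(a_j)\bigr)=\langle\nabla F_{a_j,r_j}(x)-\mu x,v\rangle .$$
This function is $\ell$-Lipschitz, and $|w_j(\theta d_j)-\ell\theta|\le2/j$ for $|\theta|\le j$.

Along a free ultrafilter we obtain an $\ell$-Lipschitz function $w'$ and a unit vector $d$ with $w'(\theta d)=\ell\theta$ for all real $\theta$. Therefore
$$\ell(\theta-|x-\theta d|)\le w'(x)\le\ell(|x+\theta d|-\theta).$$
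Letting $\theta\to\infty$ gives $w'(x)=\ell\langle d,x\rangle$. So $Wv=\mu v+\ell d$. ∎

(13) **THEOREM.** *If one of the two indices of $L$ is finite, then every cobounded domain of negativity of class $C^{1,1}$ determined by $L$ is a light cone.*

*Proof.* A finite index remains finite in an ultrapower. Also $Y=X\cap Y^{\mathcal U}$, and a nonempty section of a light cone by a closed subspace is a light cone. By (9), we may therefore assume the setting of this section.

Fix $\varepsilon>0$. Let $\mu_1,\mu_2,\dots$ be a sequence of period $p$ whose values form an $\varepsilon/2$-net of $[m,M]$. Start with $F=f$. Suppose that we have a limit $F$ with orthonormal quadratic directions $v_1,\dots,v_{j-1}$. If there is a unit vector $v_j$, orthogonal to these, for which
$$x\mapsto\langle\nabla F(x)-\mu_jx,v_j\rangle$$
is not $\varepsilon$-Lipschitz, apply (12). In the new limit, $v_1,\dots,v_j$ are quadratic directions, and $|Wv_i-\mu_iv_i|>\varepsilon$ for all $i\le j$.

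This process stops. That is clear if $H$ is finite-dimensional. Otherwise, after $pn$ steps, the span $E$ of the chosen vectors satisfies
$$\|(W-\mu I)|_E\|_2^2\ge n\varepsilon^2/4\quad\text{for every }\mu\in[m,M],$$
and (11) bounds $n$.

When the process stops at step $j$, the component of $\nabla F$ in $E=\operatorname{span}(v_1,\dots,v_{j-1})$ is linear. The component of $\nabla F-\mu_jI$ in $E^\perp$ is $\varepsilon$-Lipschitz. So $\nabla F$ is the sum of a linear map and an $\varepsilon$-Lipschitz map. For $d=y-x$,
$$D_F(x,y)-D_F(y,x)=\int_0^1\langle2\nabla F(x+\theta d)-\nabla F(x)-\nabla F(y),d\rangle\,d\theta .$$
The linear map contributes zero, so the integral is at most $\varepsilon|d|^2$ in absolute value. By (1) and (8),
$$\tau(Y)\le\tau(Y(F))\le(1+2\varepsilon/m)^3.$$
Since $\varepsilon$ is arbitrary, $\tau(Y)=1$, and (8) completes the proof. ∎

**5. Forms with two infinite indices.** We now sum all the rescalings of one function of a real variable, each repeated so often that a further rescaling only permutes the summands. A similar use of spare coordinates underlies the transitive nonseparable $L^p$ spaces of Pełczyński and Rolewicz; see [13].

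Fix a rational $\lambda>1$. Let $\varphi(p)=\lambda p^2/2$ for $p\ge0$, and $\varphi(p)=p^2/(2\lambda)$ for $p\le0$. Then
$$\varphi(p)+\varphi(q)+pq\ge0,$$
with equality exactly when $q=-\varphi'(p)$.

Let $\mathbb K$ be $\mathbb Q$ or $\mathbb R$, and let $\Gamma=\mathbb K\times\mathbb K$. Denote by $a_j$ the first coordinate of $j\in\Gamma$. On $H=\ell^2(\Gamma)$ define
$$F(x)=\sum_{j\in\Gamma}D_\varphi(a_j,a_j+x_j).\tag{14}$$
This function is pinched, with $m=1/\lambda$ and $M=\lambda$. It is not quadratic, since it equals $\varphi$ on each axis with $a_j=0$.

(15) **THEOREM.** *If both indices of $L$ are infinite, then $L$ determines a domain of negativity of class $C^{1,1}$ that has a dense orbit and is not a light cone. If both indices are at least $2^{\aleph_0}$, the domain can be taken homogeneous.*

*Proof.* By (7) and (8), $Y(F)$ is of class $C^{1,1}$ and is not a light cone.

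The map $a\mapsto-\varphi'(a)$ is an involution of $\mathbb K$. Acting on first coordinates, it gives an involution $j\mapsto j'$ of $\Gamma$. Put
$$B(x,y)=-\sum_jx_jy_{j'},\qquad L_0\bigl((s,x,t),(\tilde s,y,\tilde t)\bigr)=B(x,y)-s\tilde t-t\tilde s.$$
Both indices of $L_0$ equal $|\Gamma|$. With $p_j=a_j+x_j$ and $q_j=a_{j'}+y_{j'}$, direct expansion gives
$$F(x)+F(y)-B(x,y)=\sum_j\bigl(\varphi(p_j)+\varphi(q_j)+p_jq_j\bigr)\ge0 .$$
This proves axiom (ii) for $Y(F)$ and $L_0$. For each $x$, equality holds at the vector $x^\sharp\in H$ given by $x^\sharp_{j'}=\varphi'(a_j)-\varphi'(a_j+x_j)$.

For axiom (iii), let $v=(s,x,t)\notin Y(F)$. If $s\le0$, then $L_0(v,\omega_\infty)=-s\ge0$. If $s>0$ and $y=(x/s)^\sharp$, then $L_0(v,\omega_y)=sF(x/s)-t\ge0$.

We turn to the automorphisms. Let $r\in\mathbb K$ be positive. If $\mathbb K=\mathbb Q$, let $b\in H$ be finitely supported with rational entries. If $\mathbb K=\mathbb R$, let $b\in H$ be arbitrary; its support is countable. Since $\varphi$ is positively homogeneous of degree two, $F_{b,r}$ is given by (14) with $(a_j+b_j)/r$ in place of $a_j$.

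In both cases the new family has values in $\mathbb K$ and takes each value $|\mathbb K|$ times. It is therefore a permutation of $(a_j)$. So a permutation of coordinates carries $Y(F)$ onto $Y(F_{b,r})$ and fixes $e$. Following it by $\alpha_{b,r}$ gives an automorphism that sends $e$ to $(1,b,F(b)+r^2)$. The positive multiples of these points are dense in $Y(F)$ if $\mathbb K=\mathbb Q$, and fill $Y(F)$ if $\mathbb K=\mathbb R$.

To obtain larger indices, add $\frac12|z_+|^2+\frac12|z_-|^2$ to $F$ and $\langle z_+,\tilde z_+\rangle-\langle z_-,\tilde z_-\rangle$ to $B$. Here $z_\pm$ range over Hilbert spaces of the required dimensions. The new summands are unchanged by rescaling, and we take $(z_+,z_-)^\sharp=(z_+,-z_-)$. The argument above applies again. ∎

The homogeneity obtained here has no infinitesimal counterpart.

(16) **PROPOSITION.** *Let $F$ be as in (14). If $A$ is a bounded operator and $\exp(\theta A)\in\operatorname{Aut}Y(F)$ for all real $\theta$, then $A$ is a scalar.*

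*Proof.* Differentiation at $\theta=0$ gives $\langle\nu_x,A\omega_x\rangle=0$ for all $x$. For a nonempty finite $J\subset\Gamma$, let $A_J$ be the compression of $A$ to $\mathbb R\times\mathbb R^J\times\mathbb R$. Put $\ell_j=x_j+a_js$. For $\kappa\in\{\lambda,1/\lambda\}^J$, consider the irreducible quadratic form
$$Q_\kappa=\sum_{j\in J}\bigl(\tfrac12\kappa_j\ell_j^2-\varphi(a_j)s^2-\varphi'(a_j)x_js\bigr)-st.$$
An open piece of the quadric $Q_\kappa=0$ lies in the boundary of $Y(F)$. The derivative of $Q_\kappa$ along $A_J$ vanishes on this piece, so it equals $2\mu_\kappa Q_\kappa$ for a scalar $\mu_\kappa$.

Changing $\kappa_j$ alone adds a nonzero multiple of $\ell_j^2$ to $Q_\kappa$. Subtract the two identities. Since $\ell_j$ does not divide $Q_\kappa$, all $\mu_\kappa$ have a common value $\mu$, and $\ell_j\circ A_J=\mu\ell_j$. Evaluation on the $j$th basis vector shows that $\mu$ does not change when $J$ is enlarged. Hence $\ell_j\circ(A-\mu I)=0$ for all $j$.

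Because $(a_j)\notin H$, the range of $A-\mu I$ lies in $\mathbb R\omega_\infty$. By (3), $A-\mu I$ then annihilates every $\omega_x$, so it is zero. ∎

Theorems (13) and (15) together settle the question of §1: *the cobounded domains of negativity of class $C^{1,1}$ determined by $L$ are all light cones if and only if $L$ has a finite index.*

**6. Domains of quasi-convexity and pseudo-convexity.** For a pinched $f$, define
$$R(s,x,t)=s^2f(x/s)-st\qquad(s>0).$$
A function is *quasi-convex* on a convex set if its sublevel sets there are convex. It is *pseudo-convex* there if $\langle\nabla R(v),w-v\rangle\ge0$ implies $R(w)\ge R(v)$. The maximal domains of $R$ behave like those of the quadratic forms in [6, §5].

(17) **THEOREM.** *Let $f$ be pinched and $Y=Y(f)$.*

(i) *$R$ is pseudo-convex and quasi-convex on $\bar Y\cap\{s>0\}$.*

(ii) *If $R$ is quasi-convex on a convex set $S\subset\{s>0\}$ with nonempty interior, then $S\subset\bar Y$.*

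(iii) *If $Y$ is a cobounded domain of negativity for a form with a finite index, then $R$ is a quadratic form.*

*Proof.* (i) On this set, $\sqrt{-R}$ is the geometric mean of the concave functions $s$ and $t-sf(x/s)$, so it is concave. This gives quasi-convexity, and it gives the defining implication at each $v\in Y$. At a boundary point $v=(s,x,t)$ we have $\nabla R(v)=-s\nu_{x/s}$. Then $\langle\nabla R(v),w-v\rangle\ge0$ forces $w\notin Y$, so $R(w)=0=R(v)$.

(ii) Otherwise $R=c>0$ at some interior point $(s_0,s_0y,t_0)$ of $S$. On the plane $x=sy$, the condition $R\le c$ reads $t\ge sf(y)-c/s$. The right side is strictly concave in $s$, so the sublevel set is not convex near that point.

(iii) Apply (13) and (8). ∎

For the function (14) with $\mathbb K=\mathbb R$, the automorphisms constructed in (15) are transitive on $Y$ and multiply $R$ by positive constants. Nevertheless $R$ is not quadratic. Thus the index condition in (iii) cannot be omitted.

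**7. Bounded homogeneous domains.** A *Siegel domain* (of the first or second kind) is a set
$$\{(\zeta,u)\mid\operatorname{Im}\zeta-\Phi(u,u)\in C\}.$$
Here $C$ is a cone without lines in a nonzero real Banach space, and $\Phi$ is a continuous $C$-positive Hermitian map. Every bounded homogeneous domain in $\mathbb C^n$ is biholomorphic to one [17]. Bounded homogeneous domains of other kinds, such as the universal Teichmüller space, are familiar in nonreflexive Banach spaces. The function (14) gives examples in Hilbert space.

(18) **THEOREM.** *Let $0<\varepsilon<1$. The complex Hilbert space of Hilbert dimension $2^{\aleph_0}$ contains a domain with the following properties.*

(i) *It lies between the balls of radii $1-\varepsilon$ and $1+\varepsilon$ about the origin.*

(ii) *Its holomorphic automorphisms act transitively.*

(iii) *Its complete holomorphic vector fields commute. In particular, it is not biholomorphic to a Siegel domain.*

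*Proof.* Take $\mathbb K=\mathbb R$ in (14), and let
$$\mathcal D=\{(z,w)\in H_{\mathbb C}\times\mathbb C\mid\operatorname{Im}w>F(\operatorname{Im}z)\}.$$
The automorphisms in (15) that preserve $s$ act affinely and transitively on $\{t>F(x)\}$. They extend to complex affine maps of $\mathcal D$. Together with the real translations, they act transitively.

Put $w'=4w+i\sum z_j^2$ and $\delta=2(\lambda-1)$. In the coordinates $(z,w')$, the domain lies between the two sets $\operatorname{Im}w'>(1\pm\delta)|z|^2$. For $\delta<1$, the Cayley map
$$(Z,Z_0)=\left(\frac{2z}{w'+i},\ \frac{w'-i}{w'+i}\right)$$
carries these sets onto the ellipsoids $(1\pm\delta)|Z|^2+|Z_0|^2<1$. For $\lambda$ near $1$, the image of $\mathcal D$ satisfies (i) and (ii).

To prove (iii), we show that every complete holomorphic field $V$ on $\mathcal D$ is a real constant. Fix $j_0$ with $a_{j_0}=1$. Let $J\ni j_0$ be finite with $|J|\ge2$. The summands of (14) are nonnegative, so the coordinate projection $P_J$ maps $\mathcal D$ onto $\mathcal D_J=\mathcal D\cap(\mathbb C^J\times\mathbb C)$.

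The field $V_J=P_JV|_{\mathcal D_J}$ is complete. This is a case of Stachó's projection principle [15], and we include the argument. The self-maps $\psi_\theta=P_J\exp(\theta V)$ of $\mathcal D_J$ do not increase its Kobayashi distance $d$. For a fixed point $\zeta$ and large $n$,
$$d(\zeta,\psi_{\theta/n}^n\zeta)\le n\,d(\zeta,\psi_{\theta/n}\zeta)\le C_\zeta|\theta|.$$
These iterates converge to the integral curve of $V_J$ as long as it exists. Since $\mathcal D_J$ is convex and contains no complex line, its closed Kobayashi balls are compact [1]. So the curve exists for all time.

Replace $z_j$ by $z_j+ia_j$, and $w$ by $w+\sum_J(\varphi'(a_j)z_j+i\varphi(a_j))$. In these coordinates, $\mathcal D_J$ is given by $\operatorname{Im}w>\sum_J\varphi(y_j)$, where $y=\operatorname{Im}z$.

By H. Cartan's theorem [11], the complete fields of a domain biholomorphic to a bounded domain in $\mathbb C^n$ form a finite-dimensional real Lie algebra. Here it contains $\partial_j$, $\partial_w$, and $\Delta=\sum z_j\partial_j+2w\partial_w$. The relations $[\Delta,\partial_j]=-\partial_j$ and $[\Delta,\partial_w]=-2\partial_w$ imply that $\operatorname{ad}\partial_j$ and $\operatorname{ad}\partial_w$ are nilpotent. Hence
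$$V_J=\sum p_j\partial_j+q\,\partial_w$$
with polynomial coefficients.

Being complete, $V_J$ is tangent to the boundary. The boundary contains an open piece of each hypersurface
$$M_\kappa:\quad\operatorname{Im}w=\tfrac12\sum\kappa_jy_j^2,\qquad\kappa\in\{\lambda,1/\lambda\}^J.$$
Tangency is a polynomial identity, so $V_J$ is tangent to the whole of each $M_\kappa$. Its local flow therefore preserves their intersections. Changing only $\kappa_j$ shows that $\operatorname{Im}p_j=0$ on $M_\kappa\cap\{y_j=0\}$.

Thus, for fixed real $z_j$, the polynomial $p_j$ in the remaining variables is real on a strictly pseudoconvex hypersurface. It must be constant, since otherwise that hypersurface would be Levi-flat near a point where $dp_j\ne0$. So $p_j=p_j(z_j)$, with real coefficients.

On $M_\kappa$ we have $\operatorname{Im}q=\sum\kappa_jy_j\operatorname{Im}p_j$. Setting $y=0$ shows that $q$ has real coefficients. Comparing terms of first and second order in $y$ at real points gives $\partial_jq=0$ and $\partial_wq=2p_j'(z_j)$. Consequently $V_J$ is a real constant plus $\mu\Delta$, for some $\mu\in\mathbb R$.

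In the original coordinates, the $j$th component of $V(0,i)$ has imaginary part $\mu a_j$ for $j\in J$. Taking $j=j_0$ shows that $\mu$ is independent of $J$. Since $(a_j)\notin H$, we get $\mu=0$. Every $V_J$ is therefore a real constant, and by density so is $V$.

On a Siegel domain, the real translations of $\zeta$ and the dilations $(\zeta,u)\mapsto(r^2\zeta,ru)$ are generated by complete fields that do not commute. This completes the proof. ∎
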